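\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{stat}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\F}{\mathscr{F}}
\newcommand{\Prod}{\mathscr{R}}
\newcommand{\RN}{\mathbb{R}^{N}}
\newcommand{\ball}{\mathbf{S}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\absco}{absco}
\DeclareMathOperator{\lin}{span}

\begin{document}
\title{\textbf{A Direct Proof of the Overshooting Estimate for Stable
Quasi-Controllable Discrete Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kozyakin and Pokrovskii proved that, for a Lyapunov absolutely stable
system generated by a quasi-controllable family of real $N\times N$
matrices, the overshooting measure $\chi$ is at most $1/\sigma_p$, where
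$\sigma_p$ is the quasi-controllability measure and $p\ge N-1$. We give a
short self-contained proof, for any norm and with the same constant. It
reads off the inequality $\sigma_p\chi^2\le\chi$ from the definitions,
and constructs neither an unstable trajectory nor an auxiliary norm.
\end{abstract}

\section*{Introduction}
A system whose mode of operation keeps changing may never leave its
transient regime. For such a system one needs to know how far the state can
travel, and stability alone does not tell. Take, for instance, the equation
$x(n+1)=Ax(n)$ with
\[
A=\begin{pmatrix}0&-\varepsilon\\ 1/\varepsilon&0\end{pmatrix}
\]
and small $\varepsilon>0$. All solutions are periodic, since $A^2=-I$, but
the first basis vector is stretched by the factor $1/\varepsilon$. At the
same time the second coordinate axis is nearly invariant.

Kozyakin and Pokrovskii \cite[Theorem~2.3]{KP} showed that these two
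features are related: in a stable system without nontrivial invariant
subspaces, the height of the peaks is controlled by a number, the
\emph{quasi-controllability measure}, which depends only on short products
of the system matrices. See also the announcement \cite{KKP}. Their proof
is by contradiction and assembles an exponentially growing trajectory from
a peak that is too high. Kozyakin \cite{K08} used the same scheme to
estimate the joint spectral radius. Related estimates were obtained from
invariant convex bodies by Protasov \cite{Pr} and from extremal norms by
Wirth \cite{Wi}. The shortest earlier route to the theorem that we know is
of this second kind. It goes through Kozyakin's bound on the eccentricity
of a Barabanov norm \cite[Section~4.2]{K09}.

In this note both constructions are dispensed with. Let $\chi$ be the
supremum of the norms of all products of the system matrices, and let
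$\sigma_p$ be the quasi-controllability measure. Any two peaks can be made
to occur one after the other on a single trajectory, at the price of a
factor $\sigma_p$. The combined peak is still at most $\chi$. Thus
$\sigma_p\chi^2\le\chi$, and for a stable system one can divide by $\chi$.

The convexity argument that joins the two peaks is due to Kozyakin and
Pokrovskii \cite[Lemma~2.6]{KP}. Inequalities of this type are also known
as quasi-multiplicativity; see Feng \cite{Fe}. Our contribution is the
observation that a supremum over both peaks finishes the proof. The whole
argument consists of Lemma~\ref{pos}, which shows that the bound is finite,
and Subsection~\ref{proofS}. It relies on none of the cited results.

\section{The measure of quasi-controllability}
This section recalls the notions of \cite{KP}, shows that the measure of a
quasi-controllable family is positive for $p\ge N-1$, and computes it in an
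example.

\subsection{Definitions and positivity}
Let $\F$ be a nonempty family of real $N\times N$ matrices, finite or not.
Write $\Prod$ for the set of all finite products of its members, and $\F_p$
for the set of products with at most $p$ factors. Both sets include the
empty product $I$. Put $\F_p(x)=\{Lx:L\in\F_p\}$ and
$\absco W=\co(W\cup-W)$, where $\co$ is the convex hull. Fix any norm
$\|\cdot\|$ in $\RN$, give matrices the induced norm, and let
$\ball(t)=\{z:\|z\|\le t\}$.

\begin{definition}
The family $\F$ is \emph{quasi-controllable} if $\{0\}$ and $\RN$ are the
only common invariant subspaces of its members. Its \emph{$p$-measure of
quasi-controllability} is
\[
\sigma_p(\F)=\inf_{\|x\|=1}\ \sup\{t\ge0:\ \ball(t)\subseteq\absco\F_p(x)\}.
\]
\end{definition}

By homogeneity, the definition gives
\begin{equation}\label{incl}
\ball(t\|y\|)\subseteq\absco\F_p(y)
\qquad\text{for all } y\in\RN,\quad 0<t<\sigma_p(\F).
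\end{equation}

The next fact is part of \cite[Theorem~1.4]{KP}. We keep the dimension
count and the choice of a basis made there, and shorten the compactness
argument.

\begin{lemma}\label{pos}
If $\F$ is quasi-controllable and $p\ge N-1$, then $\sigma_p(\F)>0$.
\end{lemma}

\begin{proof}
Let $\|x\|=1$. As long as $\lin\F_k(x)\ne\RN$, this subspace is not
invariant, so $\lin\F_{k+1}(x)$ is strictly larger. Hence
$\lin\F_p(x)=\RN$, and there are $L_1,\dots,L_N\in\F_p$ such that the
matrix $B(y)$ with columns $L_1y,\dots,L_Ny$ is invertible at $y=x$. On
some neighbourhood of $x$ the inverse $B(y)^{-1}$ exists and is bounded.
So there is $t>0$ such that, for all $y$ in this neighbourhood, each
$z\in\ball(t)$ has the form $\sum_i\theta_iL_iy$ with
$\sum_i|\theta_i|\le1$, and therefore lies in $\absco\F_p(y)$. Cover the
unit sphere by finitely many such neighbourhoods and take the least of the
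numbers $t$.
\end{proof}

\subsection{An example}\label{exS}
Give $\mathbb{R}^2$ the maximum norm and let $0<\varepsilon\le1$. Put
$u_\pm=(\varepsilon,\pm1)^T$, and let $\F$ consist of the four maps
\[
x\mapsto (x_1/\varepsilon)\,u_\pm,\qquad x\mapsto x_2\,u_\pm .
\]
The images of any nonzero vector span the plane, so $\F$ is
quasi-controllable. None of the maps increases
$v(x)=\max\{|x_1|/\varepsilon,|x_2|\}$, and
$\|x\|\le v(x)\le\|x\|/\varepsilon$. Thus all products have norm at most
$1/\varepsilon$, and the first two maps attain this value.

The set $K=\{x:v(x)\le1\}$ is the rectangle $\absco\{u_+,u_-\}$, so
$\absco\F_p(x)=v(x)K$ for $p\ge1$. The largest ball $\ball(t)$ in this set
has radius $\varepsilon v(x)$, and the minimum of $v$ on the unit sphere is
$1$. Consequently,
\[
\sigma_p(\F)=\varepsilon\quad(p\ge1),\qquad
\sup_{R\in\Prod}\|R\|=1/\varepsilon .
\]

\section{Quasi-controllability and the height of peaks}
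We come to the main theorem, which concerns the solutions of
\begin{equation}\label{sys}
x(n+1)=A(n)x(n),\qquad A(n)\in\F,\quad n=0,1,2,\dots
\end{equation}
We first state it with two corollaries, then prove it and compare the
proof with earlier ones.

\subsection{The a priori estimate}
\begin{definition}
Equation \eqref{sys} is \emph{Lyapunov absolutely stable} with respect to
$\F$ if a single constant $\mu<\infty$ gives $\|x(n)\|\le\mu\|x(0)\|$ for
all sequences $A(n)\in\F$, all solutions and all $n\ge0$. The least such
constant is the \emph{overshooting measure} $\chi(\F)$.
\end{definition}

The states reachable from $x(0)$ are exactly the vectors $Rx(0)$ with
$R\in\Prod$. Hence, for a Lyapunov absolutely stable equation,
\begin{equation}\label{chi}
1\le\chi(\F)=\sup_{R\in\Prod}\|R\|<\infty .
\end{equation}

\begin{theorem}[Kozyakin and Pokrovskii]\label{main}
If $\F$ is quasi-controllable and \eqref{sys} is Lyapunov absolutely stable
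with respect to $\F$, then
\[
\chi(\F)\le\frac1{\sigma_p(\F)}\qquad\text{for every } p\ge N-1.
\]
\end{theorem}

Subsection~\ref{exS} shows that equality can occur with any prescribed
value $\chi(\F)\ge1$. As noted in \cite{KP}, the estimate carries over to
difference inclusions.

\begin{cor}
Under the assumptions of Theorem~\ref{main}, every solution of
$x(n+1)\in\co\{Ax(n):A\in\F\}$ satisfies
$\|x(n)\|\le\|x(0)\|/\sigma_p(\F)$ for $n\ge0$ and $p\ge N-1$.
\end{cor}

\begin{proof}
By induction, $x(n)\in\co\{Rx(0):R\in\Prod\}$.
\end{proof}

A rescaling yields the main estimate of \cite[Theorem~1]{K08}, so this
estimate needs no construction of a trajectory either.

\begin{cor}
Let $\F$ be bounded and quasi-controllable, with joint spectral radius
$\rho=\limsup_{n\to\infty}\sup_{A_i\in\F}\|A_n\cdots A_1\|^{1/n}$. Then for
$p\ge N-1$, $n\ge1$ and $A_1,\dots,A_n\in\F$,
\[
\|A_n\cdots A_1\|\le\frac{\max\{1,\rho\}^p}{\sigma_p(\F)}\,\rho^n .
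\]
\end{cor}

\begin{proof}
For $\lambda>\rho$ the family $\lambda^{-1}\F$ is quasi-controllable and
its products are uniformly bounded. Since
$\lambda^j\le\max\{1,\lambda\}^p$ for $0\le j\le p$, we have
$\sigma_p(\lambda^{-1}\F)\ge\sigma_p(\F)/\max\{1,\lambda\}^p$. Apply
Theorem~\ref{main} to $\lambda^{-1}\F$ and let $\lambda$ decrease to $\rho$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{proofS}
Write $\chi=\chi(\F)$ and, by Lemma~\ref{pos}, take $0<t<\sigma_p(\F)$. Let
$R,T\in\Prod$ and $\|x\|=1$. For each $L\in\F_p$ the matrix $RLT$ belongs
to $\Prod$, so $R$ maps $\F_p(Tx)$ into $\ball(\chi)$. This ball is convex
and symmetric, so by \eqref{incl} the matrix $R$ also maps
$\ball(t\|Tx\|)$ into it. In other words,
\begin{equation}\label{key}
t\,\|R\|\,\|Tx\|\le\chi .
\end{equation}
By \eqref{chi}, the supremum over $R$, $T$ and $x$ gives $t\chi^2\le\chi$,
whence $\chi\le1/t$. Let $t$ increase to $\sigma_p(\F)$. \qed

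\subsection{Comparison with earlier proofs}
The earlier arguments, like ours, need the positivity of $\sigma_p$ and a
convexity step based on \eqref{incl}. The difference lies in what else they
need.

The proof in \cite{KP} supposes that the estimate fails. It selects an
expanding product for each state, bounds the lengths of these products,
concatenates infinitely many of them, and estimates the resulting solution
between the junctions. The proof in \cite{K08} makes the same selection and
concatenation.

The route through \cite{K09} starts from Barabanov's existence theorem
\cite{Ba}. In the stable case it can be shortened by using instead the norm
$v(x)=\sup_{R\in\Prod}\|Rx\|$ of Rota and Strang \cite{RS}. One then checks
that $v$ is a norm and that no member of $\F$ increases it, takes points of
the unit sphere where $v$ is largest and smallest, bounds the ratio of
these two values by the convexity step, and converts the result back to the
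original norm. This gives information about $v$, which the theorem does not
ask for.

In Subsection~\ref{proofS} the convexity step is applied in the given norm,
and all that remains is to take a supremum. Finite dimension enters only in
Lemma~\ref{pos}. In particular, the same lines prove $\sigma_p\chi\le1$,
for every $p$, for any family of operators with uniformly bounded products
on a nonzero real normed space.

\section{Exponential instability}
The original proof has a by-product \cite[Lemma~2.8]{KP}: a peak higher
than $1/\sigma_p$ forces exponential growth. Theorem~\ref{main} no longer
depends on this fact. Since \cite{KP} also uses it to study perturbations
of finite families, we conclude with a short derivation for such families.
It uses a standard finite truncation of the Rota--Strang norm.

\begin{stat}
Let $\F$ be finite, and let $\mu=\sigma_p(\F)\|R\|>1$ for some $p$ and some
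$R\in\Prod$. Then there are $\kappa>0$ and $\lambda>1$ such that, for every
$x(0)$, some sequence $A(n)\in\F$ gives a solution of \eqref{sys} with
$\|x(n)\|\ge\kappa\lambda^n\|x(0)\|$ for all $n\ge0$.
\end{stat}

\begin{proof}
Choose $q\ge1$ with $R\in\F_q$, and put $k=p+q$, $\lambda=\mu^{1/k}$. Let
$m_j(y)$ be the maximum of $\lambda^{-j}\|Py\|$ over the products $P$ of
exactly $j$ factors, and let $w=\max_{0\le j<k}m_j$. By \eqref{incl} and
convexity, $\max_{L\in\F_p}\|RLy\|\ge\mu\|y\|$. Each $RL$ can be written
with at most $k$ factors, and for $y\ne0$ a maximizing one is not the empty
product, because $\mu>1$. Hence $m_0\le\max_{1\le j\le k}m_j$, and
\[
\max_{A\in\F}w(Ay)=\lambda\max_{1\le j\le k}m_j(y)\ge\lambda w(y).
\]
Choosing a maximizing $A$ at each step gives $w(x(n))\ge\lambda^nw(x(0))$.
Since $\|y\|\le w(y)\le C\|y\|$ for some constant $C$, we can take
$\kappa=1/C$.
\end{proof}

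\end{document}
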